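# Sparse Exploration in Structured Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a unimodal bandit, an asymptotically optimal algorithm needs to sample only two sub-optimal arms at a logarithmic rate. We ask how many arms must be explored under other structures, and how this number falls when the regret may exceed the Graves–Lai bound by a factor $1+\varepsilon$. For Gaussian linear bandits with $K$ arms in dimension $d$, the worst-case answer is, up to universal constants,
$$\min\Big\{K,\ d^2,\ \frac d{\varepsilon^2},\ \frac d\varepsilon\sqrt{\ln\big(2+K\varepsilon/d\big)}\Big\}.$$
The last term has a quadratically better dependence on $\varepsilon$ than the bound given by spectral sparsification. The upper bound extends to every $d$-dimensional Gaussian structure whose confusing parameters form a union of $K$ convex sets. For unrestricted $K$, we find the exact answer at $\varepsilon=0$ and the exact leading constant as $d\to\infty$. For linear bandits, we also give an algorithm that has minimal asymptotic regret for any prescribed number of explored arms.

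## 1 Introduction

When the mean rewards of a bandit have a known structure, sampling one arm is informative about the others. Combes, Magureanu and Proutiere [4], building on Graves and Lai [7], describe the best use of this information by a semi-infinite linear program, whose solution lists the rates at which sub-optimal arms should be sampled. In two of their examples most rates vanish: unimodal bandits require two arms, and dueling bandits require one duel per sub-optimal item. Their linear example comes with no such count. Their algorithm OSSB is not sparse either, since its estimation phase gives every arm a fixed share of the rounds in which it does not exploit.

This paper studies the number of arms that have to be explored. This number matters when each arm is a product or a treatment that must be kept available for as long as it is being tested.

We use the model of [4] with Gaussian observations. There is a set $\mathcal X$ of $K$ arms and a known set of parameters $\Theta\subset\mathbb R^{\mathcal X}$. Playing $x$ yields an independent $\mathcal N(\theta(x),1)$ observation and a reward $\mu(x,\theta)$. Let $N_x(T)$ be the number of plays of $x$ in $T$ rounds, $\Delta(x)$ its reward gap, and $R(T,\theta)=\sum_x\Delta(x)\mathbb E N_x(T)$ the regret. An algorithm is *uniformly good* if $R(T,\theta)=o(T^a)$ for all $a>0$ and all $\theta\in\Theta$.

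Unless stated otherwise, the true parameter $\theta$ has a unique optimal arm $x^\star$. Its *confusing parameters* are
$$\Lambda(\theta)=\{\lambda\in\Theta:\ \lambda(x^\star)=\theta(x^\star),\ x^\star\text{ is sub-optimal under }\lambda\}.$$
An *allocation* is a vector $\eta\ge0$ indexed by the sub-optimal arms. Its cost is $\sum_x\eta(x)\Delta(x)$, and it is *feasible* if
$$\sum_x\eta(x)\,(\lambda(x)-\theta(x))^2\ge2\qquad\text{for all }\lambda\in\Lambda(\theta).\tag{1}$$
The Graves–Lai constant $C(\theta)$ is the least cost of a feasible allocation. Let $C_m(\theta)$ be the least cost of a feasible allocation with at most $m$ non-zero entries, or $\infty$ if there is none. Both minima are attained when finite.

An algorithm *explores* a sub-optimal arm $x$ if $\limsup_T\mathbb E N_x(T)/\ln T>0$. For linear bandits, we show that $C_m(\theta)$ is exactly the best regret constant of an algorithm exploring at most $m$ arms. We therefore define $M(d,K,\varepsilon)$ as the smallest $m$ such that
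$$C_m(\theta)\le(1+\varepsilon)\,C(\theta)$$
for every linear bandit with at most $K$ arms in $\mathbb R^d\setminus\{0\}$ and every $\theta$. We write $K=\infty$ when the number of arms is finite but unrestricted. Our results are the following.

- We determine $M(d,K,\varepsilon)$ up to universal constants for all $2\le d\le K$ and $0\le\varepsilon\le1$. When $K$ is polynomial in $d$, it suffices to explore $O(d\sqrt{\ln d}/\varepsilon)$ arms. The upper bounds on $C_m(\theta)$ hold for general structures and reward functions.
- We prove that $M(d,\infty,0)=d(d-1)/2$. For fixed $\varepsilon>0$, we prove that $M(d,\infty,\varepsilon)/d\to(1-(1+\varepsilon)^{-1/2})^{-2}$ as $d\to\infty$.
- We give an algorithm for linear bandits that explores at most $m$ arms and attains $C_m(\theta)$.
- We show that the noise model matters. With Bernoulli observations, exact optimality can require arbitrarily many arms already for $d=3$.

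The main technical step is a sparsification lemma. Spectral sparsification preserves the information about every direction of the parameter space, and its error with $m$ arms is of order $\sqrt{d/m}$. When the confusing set is a union of convex sets, only one direction per set matters to first order. We show that these directions can be preserved with an error of order $d/m$, up to the square root of a logarithm, and that this logarithm is necessary.

Section 2 reviews related work and Section 3 gives examples. Section 4 contains the lower bounds. Section 5 presents the algorithm and the upper bounds, whose proof is outlined in Section 6. Complete proofs are in the appendices.

## 2 Related work

Asymptotically optimal algorithms are known for linear bandits [10] and, under regularity conditions, for general structures [4, 5, 7, 23]. For finite parameter sets, Jun and Zhang [9] obtain regret bounds involving an effective number of arms in place of $K$. To our knowledge, the trade-off between the regret constant and the number of explored arms has not been determined before.

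The closest results come from experimental design. Carathéodory's theorem gives exactly optimal designs with $O(d^2)$ points. Spectral sparsification [2] and the rounding methods of [1, 12] give $(1+\varepsilon)$-optimal designs with $O(d/\varepsilon^2)$ points. Linear bandit algorithms use these two bounds when many linear forms must be estimated simultaneously [6], and they are the best we know of that apply to (1). Parts (i) and (ii) of Theorem 4 restate them.

A dependence in $1/\varepsilon$ is known for a single trace or determinant criterion [15, 17], and for the Kiefer–Wolfowitz problem, in which all arms have the same cost and the same required accuracy [22]. In (1) there are many constraints, and costs and accuracies vary across arms.

For graphs, effective resistances can be preserved with $n\,\mathrm{polylog}(n)/\varepsilon$ edges, using decompositions specific to graphs [3, 13]. We borrow from [3] the observation that a spectral error of $\sqrt\varepsilon$ is harmless at second order. Sparsification by partial colouring is due to Reis and Rothvoss [19]. Our potential functions follow Pesenti and Vladu [18] and Lau, Wang and Zhou [13], and we freeze tight constraints as Lovett and Meka do [14].

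Lower bounds of order $d/\varepsilon^2$ are known for E-optimal design with integer weights [17] and for two-sided sparsification with arbitrary weights [21]. Ours are one-sided, allow arbitrary weights, and capture the dependence on $K$. For unrestricted $K$ they also match the leading constant of the upper bound.

## 3 Examples

Our upper bounds involve two parameters. The first is a bound $n$ on the dimension of the linear span of $\Lambda(\theta)-\theta$. The second is a number $J$ such that $\Lambda(\theta)$ is a union of $J$ convex sets.

**Linear Bandits.** Here $\mathcal X\subset\mathbb R^d\setminus\{0\}$ and $\mu(x,\theta)=\theta(x)=\langle\phi,x\rangle$, with $\phi\in\mathbb R^d$ arbitrary. The parameter $\theta+\langle u,\cdot\rangle$ is confusing exactly when $u\perp x^\star$ and $\langle u,y\rangle>\Delta(y)$ for some arm $y$. We can thus take $n=d-1$ and $J=K-1$. By homogeneity, (1) is equivalent to
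$$\langle u,y\rangle^2\le\frac{\Delta(y)^2}{2}\sum_x\eta(x)\langle u,x\rangle^2\qquad\text{for all }y\ne x^\star,\ u\perp x^\star,\tag{2}$$
which is the program of [10]. The allocation $\eta=2/\Delta^2$ is feasible, so $C(\theta)<\infty$.

**Classical Bandits.** These are the linear bandits whose arms form a basis. Every feasible allocation has full support, so $M(d,K,\varepsilon)\ge d-1$ for $K\ge d$.

**Generalized and Constrained Linear Bandits.** Let $\phi$ be restricted to a known convex set, and let $\mu(x,\theta)=g(\theta(x))$ with $g$ strictly increasing. The values $n=d-1$ and $J=K-1$ remain valid.

**Combinatorial Bandits.** With bandit feedback and arms in $\{0,1\}^d$ having at most $s$ ones, we have $K\le(d+1)^s$. Our bound then gives $O(d\sqrt{s\ln d}/\varepsilon)$ explored arms.

## 4 Regret Lower Bound

The usual change-of-measure argument restricts to sparse allocations.

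**Theorem 1.** *If a uniformly good algorithm explores at most $m$ arms under $\theta$, then $\liminf_T R(T,\theta)/\ln T\ge C_m(\theta)$.*

We next show how large $m$ may have to be before $C_m(\theta)$ approaches $C(\theta)$. Define
$$\Psi(d,K,\varepsilon)=\min\Big\{K,\ d^2,\ \frac d{\varepsilon^2},\ \frac d\varepsilon\sqrt{\ln(2+K\varepsilon/d)}\Big\},$$
where the last two terms are omitted if $\varepsilon=0$.

**Theorem 2.** *Let $2\le d\le K$.*

*(a) For $0\le\varepsilon\le1$, we have $M(d,K,\varepsilon)\ge\Psi(d,K,\varepsilon)/256$.*

*(b) If $K\ge d^2-d+1$, then $M(d,K,0)\ge d(d-1)/2$.*

*(c) For every $\varepsilon>0$, we have $\liminf_{d\to\infty}M(d,\infty,\varepsilon)/d\ge(1-(1+\varepsilon)^{-1/2})^{-2}$.*

The hard instances have two kinds of sub-optimal arms, as in the counterexample to optimism in [10]. Arms of the first kind are informative and have gap one. Arms of the second kind lie very close to $x^\star$: they carry almost no information, but each imposes a constraint. The informative arms are indexed by the edges of complete bipartite graphs in (a) and of a complete graph in (b). In (c) they are random.

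For Bernoulli observations, define $C$ and $C_m$ by replacing (1) with $\sum_x\eta(x)\,\mathrm{kl}(\theta(x),\lambda(x))\ge1$, where $\mathrm{kl}$ is the Bernoulli divergence. Take for $\Theta$ the linear functions with values in $(0,1)$ on $\mathcal X$. The support of an optimal allocation is then not bounded by any function of the dimension.

**Proposition 1.** *For every $N\ge3$, there is a Bernoulli linear bandit with at most $2N+1$ arms in $\mathbb R^3$ such that $C_{N-1}(\theta)>C(\theta)$.*

## 5 The Sparse-OSSB Algorithm

The algorithm applies to linear bandits. It keeps the three phases of OSSB, and uses a recovery step as in [10]. Restricting to a subspace if necessary, assume that $\mathcal X$ contains a basis $B$ of $\mathbb R^d$.

Let $C_S(\theta)$ be the least cost of a feasible allocation supported in $S$, and fix an ordering of the sets $S$ of at most $m$ arms. Put $\gamma_k=k^{-1/16}$ and $\|z\|_A^2=z^\top Az$. Estimation samples and exploration samples are stored separately.

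> **Algorithm 1: Sparse-OSSB($m$).** For epochs $k=1,2,\dots$:
>
> *Estimation.* Sample each arm of $B$ until it has $\lceil\sqrt k\rceil$ estimation samples. Let $\tilde\theta$ be the linear function matching their averages, and let $\tilde x$ be a best arm of $\tilde\theta$.
>
> If this best arm is not unique, or if $C_m(\tilde\theta)=\infty$, set $\eta_k=0$. Otherwise, let $S_k$ be the first set with $C_{S_k}(\tilde\theta)\le(1+\gamma_k)C_m(\tilde\theta)$. Let $\eta_k$ be the allocation of least norm attaining $C_{S_k}(\tilde\theta)$, with its entries truncated at $k$ and with $\eta_k(\tilde x)=0$.
>
> *Exploration.* Sample each arm $x$ until it has at least
> $$n_k(x)=\Big\lceil\sum_{j\le k}(1+\gamma_j)\eta_j(x)\Big\rceil+k^2\,\mathbf 1\{x=\tilde x\}$$
> exploration samples. Let $V_k=\sum_xn_k(x)xx^\top$, and let $\hat\phi$ be the least-squares estimate based on the first $n_k(x)$ exploration samples of each arm $x$.
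>
> *Exploitation.* Test whether $V_k$ is invertible and
> $$\langle\hat\phi,\tilde x-y\rangle\ge\sqrt{2k+4\ln k}\;\|\tilde x-y\|_{V_k^{-1}}\quad\text{for all }y\neq\tilde x.$$
> If so, play $\tilde x$ for $\lceil e^k\rceil$ rounds. Otherwise, run a fresh copy of UCB for $\lceil e^k\rceil$ rounds.

The tolerance in the choice of $S_k$ makes the algorithm settle on one support even when several are optimal. Since allocations are accumulated across epochs, the optimal allocation need not be unique either.

**Theorem 3.** *Sparse-OSSB($m$) is uniformly good, including at parameters with several optimal arms. If $\theta$ has a unique optimal arm and $C_m(\theta)<\infty$, then it explores at most $m$ arms and*
$$\lim_{T\to\infty}\frac{R(T,\theta)}{\ln T}=C_m(\theta).$$
*Moreover, $\sup_T\mathbb E N_x(T)<\infty$ for all but at most $m+d+1$ arms.*

It remains to compare $C_m(\theta)$ with $C(\theta)$. The next result holds for any structure with Gaussian observations and any reward function.

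**Theorem 4.** *There is a universal constant $c\ge1$ with the following property. Suppose that $C(\theta)<\infty$ and that $\Lambda(\theta)-\theta$ spans a space of dimension at most $n$.*

*(i) If $m\ge n(n+1)/2$, then $C_m(\theta)=C(\theta)$.*

*(ii) If $m>n$, then $C_m(\theta)\le(1-\sqrt{n/m})^{-2}\,C(\theta)$.*

*(iii) If $\Lambda(\theta)$ is a union of $J$ convex sets and $m\ge cn$, then*
$$C_m(\theta)\le\Big(1+c\,\frac nm\sqrt{\ln(2+J/m)}\Big)\,C(\theta).$$

**Corollary 1.** *For $2\le d\le K$ and $0\le\varepsilon\le1$, the ratio $M(d,K,\varepsilon)/\Psi(d,K,\varepsilon)$ lies between two positive universal constants. Furthermore, $M(d,K,0)=d(d-1)/2$ for $K\ge d^2-d+1$, and for every $\varepsilon>0$,*
$$\lim_{d\to\infty}\frac{M(d,\infty,\varepsilon)}d=\Big(1-\frac1{\sqrt{1+\varepsilon}}\Big)^{-2}.$$

*Proof.* The lower bounds are Theorem 2. Trivially $M\le K$, and (i) gives $M\le d(d-1)/2$. Part (ii) gives $M\le\lceil d(1-(1+\varepsilon)^{-1/2})^{-2}\rceil$, which is $O(d/\varepsilon^2)$ for $\varepsilon\le1$. Finally, apply (iii) with $m=\lceil2c(d/\varepsilon)\sqrt{\ln(2+K\varepsilon/d)}\rceil$, which satisfies $m\ge cd$ and $K/m\le K\varepsilon/d$. $\square$

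For instance, the experiments of [4] use 81 arms in dimension 3, and exploring three of them is enough for exact optimality.

## 6 Analysis of Sparse Allocations

Part (iii) of Theorem 4 rests on the following lemma.

**Lemma 1.** *There is a universal constant $c$ with the following property. Let $\sum_i\eta_iz_iz_i^\top=I_n$ be a finite sum with $\eta_i\ge0$. Let $\Delta_i$ be real numbers, let $u_1,\dots,u_J$ be unit vectors, and let $m\ge cn$. Then there are weights $w_i\ge0$, at most $m$ of them non-zero, such that $\sum_iw_i\Delta_i=\sum_i\eta_i\Delta_i$, the matrix $H=\sum_iw_iz_iz_i^\top$ is invertible, and*
$$\max_j\,\big|u_j^\top H^{-1}u_j-1\big|\le c\,\frac nm\sqrt{\ln(2+J/m)}.$$

The proof, given in Appendix C, repeatedly multiplies the weights by factors $1+\xi_i\in[0,2]$, a quarter of which vanish. With $m$ denoting the current size of the support, it has three steps.

(i) We find a subspace of small codimension on which the map $\xi\mapsto\sum_i\xi_iw_iz_iz_i^\top$ is $O(n/m)$-Lipschitz for the Frobenius norm. On this subspace, the error in any single direction is a linear form in $\xi$ of norm $O(n/m)$.

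(ii) We minimize a potential over this subspace. It penalizes the spectral error and the $J$ directional errors, and it rewards large $|\xi|$. The second-order condition forces half of the coordinates of a minimizer to equal $\pm1$.

(iii) The errors sum geometrically, and an expansion of $H^{-1}$ to second order concludes.

The lemma also applies outside bandits. Take for $z_i$ the normalized edge vectors of a connected weighted graph on $n$ vertices, with one direction $u_j$ for each pair of vertices. We obtain a reweighted subgraph with $O(n\sqrt{\ln n}/\varepsilon)$ edges that preserves all effective resistances within a factor $1\pm\varepsilon$. This power of the logarithm is smaller than those in [3, 13].

## 7 Conclusion

We determined how many arms a nearly optimal algorithm must explore in a Gaussian linear bandit, in the worst case over instances. For moderately many arms, the relative excess regret caused by exploring $m$ of them decays essentially as $d/m$. For exponentially many arms it decays as $\sqrt{d/m}$, and it always vanishes at $m=d(d-1)/2$.

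Two questions remain open. We make no claim about running time, since Sparse-OSSB searches over supports. For Bernoulli observations, we have shown only that exact optimality can require unboundedly many arms, and we do not know the right dependence on $\varepsilon$.

# Appendices

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm.

## A Proof of Theorem 1

Fix $\lambda\in\Lambda(\theta)$. Since the algorithm is uniformly good, the event $\{N_{x^\star}(T)\ge T/2\}$ has probability $1-o(1)$ under $\theta$ and at most $T^{-1+o(1)}$ under $\lambda$. The chain rule and the data-processing inequality for relative entropy give the classical bound
$$\tfrac12\sum_x\mathbb E_\theta N_x(T)\,(\lambda(x)-\theta(x))^2\ge(1-o(1))\ln T.$$

Suppose that $\liminf R(T,\theta)/\ln T$ is finite. Choose a subsequence attaining it along which $(\mathbb E_\theta N_x(T)/\ln T)_{x\ne x^\star}$ converges. The limit is feasible and is supported on the explored arms, so its cost is at least $C_m(\theta)$. $\square$

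## B Proofs of Theorem 2 and Proposition 1

### B.1 From designs to bandits

Given distinct non-zero vectors $v_1,\dots,v_N\in\mathbb R^n$, write $Q_w(q)=\sum_iw_i\langle v_i,q\rangle^2$. Let $Q_{\mathbf 1}$ denote the form with all weights equal to one.

**Lemma 2.** *Let $\mathcal Q\subset\mathbb R^n$ be finite. Suppose that $\sum_iw_i>(1+\varepsilon)N$ for every $w\ge0$ that has at most $m$ non-zero entries and satisfies $Q_w\ge Q_{\mathbf 1}$ on $\mathcal Q$. Then $M(d,K,\varepsilon)>m$ for all $d\ge n+1$ and $K\ge1+N+|\mathcal Q|$.*

*Proof.* Let $H=\sum_iv_iv_i^\top$. Discard the $q\in\mathcal Q$ with $Q_{\mathbf 1}(q)=0$, and scale the others so that $q^\top Hq=1$. In $\mathbb R\times\mathbb R^n$, take $\phi=(1,0)$ and the arms
$$x^\star=(1,0),\qquad x_i=(0,v_i),\qquad y_q=(1-\delta,\ \delta Hq)\quad(q\in\mathcal Q),$$
where $0<\delta<1$. Their gaps are $0$, $1$ and $\delta$.

A perturbation $(0,u)$ of $\phi$ is confusing exactly when $\langle v_i,u\rangle>1$ for some $i$, or $q^\top Hu>1$ for some $q$. In both cases $u^\top Hu>1$, using Cauchy–Schwarz in the second. Hence giving weight $2$ to every $x_i$ is feasible, and $C(\theta)\le2N$.

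Suppose that, along a sequence $\delta\to0$, there are feasible allocations $\eta$ with at most $m$ non-zero entries and cost at most $2(1+\varepsilon)N$. For $q\in\mathcal Q$, the perturbation $(0,sq)$ is confusing for every $s>1$. Therefore
$$2\le\sum_i\eta(x_i)\langle v_i,q\rangle^2+\delta^2\sum_{q'}\eta(y_{q'})\,(q^\top Hq')^2.$$
Since $|q^\top Hq'|\le1$, the last term is at most $\delta$ times the cost of $\eta$, and so tends to zero. Any limit point $w$ of $(\eta(x_i)/2)_i$ then contradicts the hypothesis. Thus $C_m(\theta)>(1+\varepsilon)C(\theta)$ for small $\delta$. $\square$

### B.2 Proof of Theorem 2(a)

**One block.** Let $k$ divide $b$, and let $e_1,\dots,e_b,f_1,\dots,f_b$ be an orthonormal basis of $\mathbb R^{2b}$. Take the $b^2$ vectors $v_{ij}=e_i+f_j$. Split the indices $j$ into $b/k$ groups of size $k$. Let $\mathcal Q$ consist of the vectors
$$q=e_i+\frac1{\sqrt k}\sum_{j\in G}s_jf_j,$$
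for all indices $i$, groups $G$ and signs $s\in\{-1,1\}^G$. There are $b^22^k/k$ of them.

Put $W_{ij}=w_{ij}-1$. The inequality $Q_w(q)\ge Q_{\mathbf 1}(q)$ for the least favourable signs reads
$$\sum_jW_{ij}+\frac1k\sum_{i'}\sum_{j\in G}W_{i'j}\ \ge\ \frac2{\sqrt k}\sum_{j\in G}|W_{ij}|.$$
Summing over $i$ and $G$ gives
$$\sum_{i,j}W_{ij}\ge\frac{\sqrt k}b\sum_{i,j}|W_{ij}|.\tag{3}$$

**Several blocks.** Take $r$ orthogonal copies, so that $N=rb^2$. If at most $N/2$ weights are non-zero, then $|W_{ij}|=1$ for at least $N/2$ entries. Summing (3) over the blocks gives $\sum w\ge N(1+\sqrt k/(2b))$. Since $1+N\le N2^k/k$, Lemma 2 yields $M(d,K,\varepsilon)>N/2$ provided that
$$2rb\le d-1,\qquad k>4\varepsilon^2b^2,\qquad 2N2^k/k\le K.\tag{4}$$

**Choice of parameters.** If $\Psi<8d$, the bound $M\ge d-1$ of Section 3 suffices. Otherwise, make the following choices:

- $b$ is the largest power of two not exceeding $\Psi/(8d)$;
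- $k\ge1$ is the smallest power of two strictly larger than $4\varepsilon^2b^2$;
- $r=\lfloor(d-1)/(2b)\rfloor$.

The first two conditions of (4) hold by construction. Since $b\le d/8$, we have $db/8\le N\le db/2$.

If $k=1$, then $2N2^k/k\le2db\le K$.

If $k\ge2$, then $k\le8\varepsilon^2b^2$. The bound $b\le1/(8\varepsilon^2)$ gives $k\le b$, so $k$ divides $b$. With $\ell=\ln(2+K\varepsilon/d)$, the bound $\varepsilon b\le\sqrt\ell/8$ gives $k\le\ell/8$. Hence $\ell\ge16$ and $2^k\le e^\ell-2=K\varepsilon/d$. Using $b<\sqrt k/(2\varepsilon)$, we get $2N2^k/k\le db\,2^k/k\le K$.

Thus (4) holds in both cases, and $M>N/2\ge db/16\ge\Psi/256$. $\square$

### B.3 Proof of Theorem 2(b)

Take the $N=d(d-1)/2$ vectors $v_{ij}=e_i-e_j$, $i<j$, in the hyperplane $\mathbf 1^\perp\subset\mathbb R^d$. Let $\mathcal Q$ consist of the same vectors. On this hyperplane $\sum_{q\in\mathcal Q}qq^\top=dI$, so $\sum_qQ_w(q)=2d\sum w$.

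Suppose that $Q_w\ge Q_{\mathbf 1}$ on $\mathcal Q$ and $\sum w\le N$. Then all these inequalities are equalities. The matrix $E=\sum(w_{ij}-1)v_{ij}v_{ij}^\top$ therefore satisfies
$$\|E\|_F^2=\sum(w_{ij}-1)\,v_{ij}^\top Ev_{ij}=0.$$
Its off-diagonal entries show that $w=\mathbf 1$. Lemma 2 applies with $m=N-1$ and $\varepsilon=0$. $\square$

### B.4 Proof of Theorem 2(c)

We use the Marchenko–Pastur theorem [16, 20] in the following form. Let $G$ be a $p\times m$ standard Gaussian matrix with $m/p\to\rho$. Let $\tau_1,\dots,\tau_m$ be uniformly bounded non-negative numbers whose empirical law converges to $\nu$. Then the spectral distribution of $p^{-1}G\,\mathrm{diag}(\tau)G^\top$ converges weakly, in probability, to a law $\sigma$. Its Stieltjes transform $s(z)=\int(y-z)^{-1}d\sigma(y)$ satisfies, for $\operatorname{Im}z>0$,
$$z=-\frac1{s(z)}+\rho\int\frac{\tau\,d\nu(\tau)}{1+\tau s(z)}.$$

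Suppose that $\rho>1$ and $\rho\int\tau\,d\nu\le1$. For real $z$ below the support of $\sigma$, the equation holds by continuity, with $s=s(z)>0$. Jensen's inequality gives $z\le\rho/(\rho+s)-1/s$. The maximum of the right-hand side over $s>0$ is $(1-\rho^{-1/2})^2$. Hence
$$\min\operatorname{supp}\sigma\le(1-\rho^{-1/2})^2.\tag{5}$$

Fix $1<D<(1-(1+\varepsilon)^{-1/2})^{-2}$. Choose $\delta\in(0,1)$ and $t$ such that, with $\rho=D/(1-\delta)$,
$$(1-\rho^{-1/2})^2<t<1/(1+\varepsilon).$$
Let $m=\lfloor Dn\rfloor$, and let $v_1,\dots,v_N$ be $N=n^2$ independent standard Gaussian vectors in $\mathbb R^n$. Write $H_w=\sum_iw_iv_iv_i^\top$. Let $\mathcal W$ be the compact set of $w\ge0$ with $\sum w\le1$ and at most $m$ non-zero entries.

**A fixed weight vector.** We claim that $\mathbb P(\lambda_{\min}(H_w)\ge t)\le e^{-an^2}$ for all large $n$ and all $w\in\mathcal W$, where $a>0$ does not depend on $n$ or $w$.

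Fewer than $\delta n$ weights exceed $1/(\delta n)$. Condition on the corresponding vectors, and compress $H_w$ to a subspace of dimension $p=\lceil(1-\delta)n\rceil$ orthogonal to them. This does not decrease the least eigenvalue. The compression is distributed as $G\,\mathrm{diag}(w')G^\top$, where $w'\in[0,1/(\delta n)]^m$ and $\sum w'\le1$.

Let $\sigma_1,\dots,\sigma_p$ be the singular values of $G\,\mathrm{diag}(w')^{1/2}$, and put $Z=\sum_j(\sqrt t-\sigma_j)_+$. There is $a'>0$ such that $\mathbb EZ\ge a'n$ for large $n$, uniformly in $w'$. Indeed, any sequence of vectors $w'$ has a subsequence along which the empirical law of the numbers $pw'_i$ converges. Along it, $\mathbb EZ/p\to\int(\sqrt t-\sqrt y)_+\,d\sigma(y)$, which is positive by (5).

We now use concentration as in [8]. The vector of singular values is $1$-Lipschitz for the Frobenius norm, so $Z$ is a $\delta^{-1/2}$-Lipschitz function of $G$. Gaussian concentration gives $\mathbb P(Z=0)\le\exp(-\delta a'^2n^2/2)$, which proves the claim.

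**All weight vectors.** Only $e^{O(n\ln n)}$ elements of $\mathcal W$ have all their entries in $n^{-3}\mathbb Z$. By a union bound and standard Gaussian estimates, the following hold together with probability tending to one:

- each of these elements satisfies $\lambda_{\min}(H_w)<t$;
- $\max_i|v_i|^2\le2n$;
- $H_{\mathbf 1}\succeq(1-o(1))NI$.

Fix such a realization. Rounding any $w\in\mathcal W$ down to the grid changes $H_w$ by at most $2D/n$ in norm. For large $n$, every $w\in\mathcal W$ therefore admits a vector $q$ with
$$(1+\varepsilon)N\,Q_w(q)<Q_{\mathbf 1}(q).$$
This condition is open in $w$, so by compactness a finite set $\mathcal Q$ of such vectors serves all of $\mathcal W$. Lemma 2 gives $M(n+1,\infty,\varepsilon)>m$. Letting $D$ increase to its upper limit proves (c). $\square$

### B.5 Proof of Proposition 1

Let $\psi(t)=\mathrm{kl}(1/3,1/3+t)$. Its Taylor coefficient of order $k\ge2$ is $\psi_k=((-1)^k3^{k-1}+(3/2)^{k-1})/k$, which is non-zero. The function $h(\alpha)=\psi(r\cos\alpha)$ has Fourier coefficients $\hat h(k)\sim\psi_k(r/2)^k$ as $r\to0$. Fix $r$ so small that $\hat h(2),\dots,\hat h(N+1)$ are non-zero and $N\max h\le\psi(1/6)$.

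In $\mathbb R^2$, let $v_l$ be the unit vector of angle $2\pi l/N$. Let $q_j$ be the vector of length $r$ and angle $\alpha+2\pi j/N$. The matrix $A_{lj}=\psi(\langle v_l,q_j\rangle)$ is circulant, with eigenvalues
$$N\sum_{k\equiv f\ (\mathrm{mod}\ N)}\hat h(k)e^{\mathrm ik\alpha},\qquad f=2,\dots,N+1.$$
Each is a non-zero analytic function of $\alpha$, so we can fix $\alpha$ such that $A$ is invertible. Its row and column sums have a common value $F_0\in(0,\psi(1/6)]$.

The function $F(u)=\sum_l\psi(\langle v_l,u\rangle)$ is convex, with $F(0)=0$ and $F(q_j)=F_0$. Put $g_j=\nabla F(q_j)/\langle\nabla F(q_j),q_j\rangle$. By convexity, $\langle g_j,u\rangle\ge1$ implies $F(u)\ge F_0$.

Take $\phi=(1,0)$ and the arms $(1/2,0)$, $(1/3,v_l)$ and $(1/2-\delta,\delta g_j)$. A confusing perturbation $(0,u)$ satisfies $\langle v_l,u\rangle>1/6$ for some $l$ or $\langle g_j,u\rangle>1$ for some $j$, and hence $F(u)\ge F_0$. So giving weight $1/F_0$ to each arm $(1/3,v_l)$ is feasible.

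Suppose that $C_{N-1}(\theta)=C(\theta)$ along a sequence $\delta\to0$. At the perturbations $(0,q_j)$, the arms of gap $\delta$ have divergence $O(\delta^2)$. The limiting argument of Lemma 2 thus gives $w\ge0$ with a zero entry, such that $\sum w\le N$ and $A^\top w\ge F_0\mathbf 1$. Summing the last inequalities shows that they are equalities. Since $A$ is invertible, $w=\mathbf 1$, a contradiction. $\square$

## C Proof of Theorem 4

### C.1 Removing a quarter of the arms

**Lemma 3.** *There is a universal constant $c_0\ge1$ with the following property. Let $m\ge16$, and let $v_1,\dots,v_m\in\mathbb R^n$ satisfy $\sum_iv_iv_i^\top\preceq2I$. Let $u_1,\dots,u_J$ be unit vectors and $g\in\mathbb R^m$. Write $E(\xi)=\sum_i\xi_iv_iv_i^\top$ and $\ell=\ln(2+J/m)$. Then some $\xi\in[-1,1]^m$ with $\langle g,\xi\rangle=0$ has at least $m/4$ coordinates equal to $-1$ and satisfies*
$$\|E(\xi)\|\le c_0\sqrt{\frac nm},\qquad\max_j|u_j^\top E(\xi)u_j|\le c_0\,\frac nm\sqrt\ell.$$

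*Proof.* **The subspace.** Put $\tau=32n/m$. Since $\sum_i|v_i|^2\le2n$, at most $m/16$ indices have $|v_i|^2>\tau$. On the remaining coordinates, the quadratic form $\xi\mapsto\|E(\xi)\|_F^2$ has trace
$$\sum_i|v_i|^4\le2n\tau=\tau^2m/16.$$
It therefore has at most $m/16$ eigenvalues above $\tau^2$.

Let $V$ consist of the vectors that vanish on the indices with $|v_i|^2>\tau$ and are orthogonal to the corresponding eigenvectors and to $g$. Its codimension is at most $m/8+1\le3m/16$, and $\|E(\xi)\|_F\le\tau|\xi|$ on $V$. Hence the linear forms
$$a_j(\xi)=u_j^\top E(\xi)u_j/\tau$$
have norm at most one on $V$.

**The potential.** For $t>\|E(\xi)\|$, let $R_\pm=(tI\pm E(\xi))^{-1}$ and define
$$\Phi(\xi,t)=\sqrt{\frac mn}\Big(t+\frac1m\operatorname{tr}(R_++R_-)\Big),\qquad\Gamma(\xi)=\frac1\ell\ln\Big(\frac1J\sum_j\cosh\big(\sqrt\ell\,a_j(\xi)\big)\Big).$$
Both functions are non-negative and even in $\xi$. Put $\kappa=13000$ and
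$$P=\{\xi\in V\cap[-1,1]^m:\ |a_j(\xi)|\le(\kappa+9)\sqrt\ell\ \text{ for all }j\}.$$
Let $(\xi,t)$ minimize
$$F=\Phi+\Gamma-\kappa|\xi|^2/m$$
over $\xi\in P$ and $t>\|E(\xi)\|$. A minimizer exists because $P$ is compact and $\Phi\to\infty$ when $t\to\infty$ or $t-\|E(\xi)\|\to0$.

Since $F(0,\sqrt{2n/m})=2\sqrt2<3$, we have $\Phi+\Gamma\le\kappa+3$ at the minimizer. This gives $\|E(\xi)\|\le(\kappa+3)\sqrt{n/m}$. Together with $\xi\in P$, it proves both error bounds with $c_0=32(\kappa+9)$.

The bound $\Gamma\le\kappa+3$ also limits the number of tight constraints $|a_j(\xi)|=(\kappa+9)\sqrt\ell$. Each contributes at least $\frac12e^{(\kappa+9)\ell}$ to a sum that is at most $Je^{(\kappa+3)\ell}$. Their number is thus at most $2Je^{-6\ell}\le m/16$.

**Curvature.** Stationarity in $t$ gives $\operatorname{tr}(R_+^2+R_-^2)=m$. By Cauchy–Schwarz, $\operatorname{tr}(R_++R_-)\le\sqrt{2nm}$. Define
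$$\alpha_i=v_i^\top(R_+^2+R_-^2)v_i,\qquad\beta_i=v_i^\top(R_++R_-)v_i.$$
Then $\sum_i\alpha_i\le2m$ and $\sum_i\beta_i\le3\sqrt{nm}$. Call $i$ *good* if $\alpha_i\le32$ and $\beta_i\le48\sqrt{n/m}$. At most $m/8$ indices are not good. For a good index,
$$\frac{\partial^2\Phi}{\partial\xi_i^2}=\frac2{\sqrt{nm}}\sum_\pm(v_i^\top R_\pm v_i)(v_i^\top R_\pm^2v_i)\le\frac{2\alpha_i\beta_i}{\sqrt{nm}}\le\frac{3072}m.$$
The function $\Phi$ is convex in $\xi$. Its Hessian therefore has trace at most $3072$ on any subspace supported on good indices.

The Hessian of $\Gamma$ is bounded above by a convex combination of the quadratic forms $a_j^2$. It therefore has trace at most $1$ on any subspace of $V$.

**Conclusion.** Suppose that fewer than $m/2$ coordinates of $\xi$ equal $\pm1$. Let $V'\subset V$ consist of the directions that vanish on these coordinates, vanish on the indices that are not good, and are annihilated by every tight $a_j$. Then
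$$\dim V'\ge m-\frac{3m}{16}-\frac m2-\frac m8-\frac m{16}=\frac m8.$$
Small moves from $\xi$ along $V'$, with $t$ fixed, stay in the domain. But the Hessian of $F$ has trace at most $3073-\kappa/4<0$ on $V'$, contradicting minimality.

So at least $m/2$ coordinates equal $\pm1$. Replacing $\xi$ by $-\xi$ if necessary, at least $m/4$ equal $-1$. $\square$

### C.2 Proof of Lemma 1

Assume that $m\ge256c_0^2n$, and put $\ell=\ln(2+J/m)$. Start from $w=\eta$. While the support of $w$ has size $m'>m$, apply Lemma 3 on this support with $v_i=\sqrt{w_i}\,z_i$ and $g_i=w_i\Delta_i$, and replace $w_i$ by $w_i(1+\xi_i)$. Each step preserves $\sum_iw_i\Delta_i$ and multiplies the size of the support by at most $3/4$.

Listed backwards, the sizes $m'$ used up to any stage are at least $m,\ (4/3)m,\ (4/3)^2m,\dots$. Summing geometric series, the current error $E=\sum_iw_iz_iz_i^\top-I$ satisfies
$$\|E\|\le8c_0\sqrt{\frac nm}\le\frac12,\qquad|u_j^\top Eu_j|\le4c_0\,\frac nm\sqrt\ell.$$
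By induction, the hypothesis $\sum_iv_iv_i^\top\preceq2I$ therefore holds at every step.

At termination, $H^{-1}=I-E+E(I+E)^{-1}E$. Hence
$$|u_j^\top H^{-1}u_j-1|\le4c_0\,\frac nm\sqrt\ell+128c_0^2\,\frac nm.$$
Since $\ell\ge\ln2$, the lemma holds with $c=256c_0^2$. $\square$

### C.3 Proof of Theorem 4

We may assume that $\Lambda(\theta)$ is not empty. Let $\eta$ be an optimal allocation, with support $S$. Let $U$ be the span of the restrictions to $S$ of the functions $\lambda-\theta$, $\lambda\in\Lambda(\theta)$. Equip $U$ with the norm $|u|^2=\sum_{x\in S}\eta(x)u(x)^2$. All three bounds are monotone in $n$, so we may assume that $\dim U=n$.

Define $z_x\in U$ by $u(x)=\langle z_x,u\rangle$. Then $\sum_x\eta(x)z_xz_x^\top=I$. An allocation $w$ supported in $S$ is feasible exactly when $H_w=\sum_xw(x)z_xz_x^\top$ satisfies $u^\top H_wu\ge2$ for all the restrictions $u$ above. In particular, $H_w\succeq I$ is sufficient.

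**(i)** Minimize the cost over $w\ge0$ subject to $H_w=I$. This linear program has $n(n+1)/2$ equality constraints. It thus has an optimal solution with at most that many non-zero entries, and of cost at most $C(\theta)$.

**(ii)** We recall the barrier argument of [2]. Let $v$ be the random vector equal to $z_x\sqrt{C(\theta)/\Delta(x)}$ with probability $\eta(x)\Delta(x)/C(\theta)$, so that $\mathbb E\,vv^\top=I$. Put $s=\sqrt n/(\sqrt m-\sqrt n)$ and $\delta=1/(1+s)$.

Suppose that $A\succ0$ and $\operatorname{tr}A^{-1}\le s$. Then $R=(A-\delta I)^{-1}$ is positive definite. Let $a_i$ and $r_i=a_i(1+\delta r_i)$ be the eigenvalues of $A^{-1}$ and $R$, and put $h=\operatorname{tr}R-\operatorname{tr}A^{-1}=\delta\sum_ia_ir_i$. By Cauchy–Schwarz and $\delta s<1$,
$$\operatorname{tr}R^2=\frac h\delta+\delta\sum_ia_ir_i^2\ge\frac h\delta+\frac{h^2}{\delta s}\ge h(1+s+h)\ge h(1+\operatorname{tr}R).$$
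Hence some value of $v$ satisfies $v^\top R^2v\ge h(1+v^\top Rv)$. By the Sherman–Morrison formula, the matrix $A-\delta I+vv^\top\succ0$ again has an inverse of trace at most $s$.

Start from $A=(n/s)I$ and take $m$ such steps. The selected vectors satisfy
$$\sum vv^\top\succeq(m\delta-n/s)I=(\sqrt m-\sqrt n)^2I.$$
Give each selection of an arm $x$ the weight $C(\theta)/(\Delta(x)(\sqrt m-\sqrt n)^2)$. This allocation is feasible and has cost $(1-\sqrt{n/m})^{-2}C(\theta)$.

**(iii)** The restrictions of the functions $\lambda-\theta$ form a union of convex sets $U_1,\dots,U_J$, which we may take to be non-empty. Let $p_j$ be the point of least norm in the closure of $U_j$. Feasibility of $\eta$ gives $|p_j|^2\ge2$. With $u_j=p_j/|p_j|$, convexity gives $\langle u,u_j\rangle\ge\sqrt2$ for all $u\in U_j$.

Apply Lemma 1 to these directions and to the gaps, and put $\zeta=c\,(n/m)\sqrt{\ln(2+J/m)}$. For $u\in U_j$, Cauchy–Schwarz gives
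$$2\le\langle u,u_j\rangle^2\le(u^\top H_wu)(u_j^\top H_w^{-1}u_j)\le(1+\zeta)\,u^\top H_wu.$$
So $(1+\zeta)w$ is feasible, has at most $m$ non-zero entries, and costs $(1+\zeta)C(\theta)$. $\square$

## D Proof of Theorem 3

Constants in this section may depend on $\mathcal X$, $\theta$ and $m$. At most $k_T=\lfloor\ln T\rfloor+1$ epochs begin by round $T$.

View the estimation and exploration samples as two independent arrays drawn in advance. The quantities $\tilde x$, $\eta_k$, $n_k$ and $V_k$ depend only on the first array. Conditionally on it, $\hat\phi\sim\mathcal N(\phi,V_k^{-1})$ whenever $V_k$ is invertible.

**Uniform goodness.** Here $\theta$ may have several optimal arms. If $\tilde x$ is sub-optimal, its test against an optimal arm succeeds with conditional probability at most $e^{-k}k^{-2}$. The rounds following successful tests therefore cause $O(1)$ regret in total.

Over $t\ge2$ rounds, UCB plays each sub-optimal arm $O(\ln t)$ times in expectation [11, Chapter 7]. It thus costs $O(k)$ in epoch $k$. Estimation and exploration take $O(k_T^2)$ rounds in total. Hence $R(T,\theta)=O(\ln^2T)$ for every $\theta$.

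From now on, $\theta$ has a unique optimal arm and $C_m(\theta)<\infty$. Let $S^\star$ be the first set with $C_{S^\star}(\theta)=C_m(\theta)$.

**Estimation Phase.** Let $G_k$ be the event that $\max_x|\tilde\theta(x)-\theta(x)|\le k^{-1/8}$ in epoch $k$. Then $\mathbb P(G_k^c)=e^{-\Omega(k^{1/4})}$. For large $k$, on $G_k$, we have $\tilde x=x^\star$, and all gaps are estimated within a factor $1+O(k^{-1/8})$.

By (2), an allocation feasible for one of $\theta,\tilde\theta$ becomes feasible for the other after multiplication by such a factor. So $C_S(\tilde\theta)=(1+O(k^{-1/8}))C_S(\theta)$ for all $S$. Since $k^{-1/8}=o(\gamma_k)$ and $\gamma_k\to0$, the following hold on $G_k$ for large $k$:

- $S_k=S^\star$;
- $\eta_k$ is bounded, hence not truncated, and its true cost is at most $(1+o(1))C_m(\theta)$;
- $(1+\gamma_k)\eta_k/(1+\gamma_k/2)$ is feasible for $\theta$.

**Exploitation Phase.** Suppose that $k$ is large and that $G_j$ holds for all $\sqrt k\le j\le k$. The feasible set is convex, so on the sub-optimal arms $n_k\ge(1+\gamma_k/3)k\,\bar\eta$ for some bounded feasible $\bar\eta$.

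Fix $y\ne x^\star$. By (2) and the Riesz representation theorem, there are coefficients $b_x$ such that
$$y-x^\star=\sum_{x\ne x^\star}b_x\sqrt{\bar\eta(x)}\,x+b^\star x^\star,\qquad\sum_xb_x^2\le\frac{\Delta(y)^2}2.$$
Here $b^\star=O(1)$ because $x^\star\ne0$. These identities show that the arms with $n_k(x)>0$ span $\mathbb R^d$, so $V_k$ is invertible. Since $n_k(x^\star)\ge k^2$, Cauchy–Schwarz gives
$$\|x^\star-y\|_{V_k^{-1}}^2\le\frac{\Delta(y)^2}{2k(1+\gamma_k/3)}+\frac{(b^\star)^2}{k^2}\le\frac{\Delta(y)^2}{2k(1+\gamma_k/4)}.$$

The standardized test statistic for $y$ therefore has unit variance and mean at least $\sqrt{2k(1+\gamma_k/4)}$. This mean exceeds the threshold by $\Omega(k^{7/16})$. Taking into account the events $G_j^c$, the test in epoch $k$ fails with a probability that decays faster than any power of $k$. All runs of UCB together thus make $O(1)$ sub-optimal plays in expectation.

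**Exploration Phase.** Up to round $T$, a sub-optimal arm $x$ receives at most $\max_{k\le k_T}n_k(x)$ exploration samples. Since $\sum_kk^2\,\mathbb P(G_k^c)<\infty$, the expectation of this number is at most
$$\sum_{k\le k_T}(1+\gamma_k)\,\mathbb E\big[\eta_k(x)\mathbf 1_{G_k}\big]+O(1).$$
This is bounded for $x\notin S^\star$. Multiplying by $\Delta(x)$ and summing over $x$ gives at most $(C_m(\theta)+o(1))\ln T$.

Finally, estimation uses only the arms of $B$, each $O(\sqrt{\ln T})$ times. So only arms of $S^\star$ are explored, and $\mathbb EN_x(T)$ is bounded outside $S^\star\cup B\cup\{x^\star\}$. Adding the three phases gives $\limsup_TR(T,\theta)/\ln T\le C_m(\theta)$, and Theorem 1 gives the matching lower bound. $\square$
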